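# The Price of a Stable Explorer: Sharp Regret of Bonuses Scaled by Their Running Standard Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

CAE (Li, 2025) computes an elliptical bonus from the critic's embedding and divides it by the running standard deviation of past bonuses. Its ablations show that this scaling matters, but its regret analysis omits it. We ask whether a scaled explorer ever stops exploring. For any fixed embedding with information gain $\gamma$ and effective dimension $d_{\rm eff}$, the regret over $M$ episodes of a deterministic problem is $O\big(M\sqrt{d_{\rm eff}(M)/\gamma(M)}\big)$. The rate is attained for every embedding once one orthogonal action is added. Hence sublinear regret is guaranteed exactly when $\gamma$ is slowly varying. In dimension $d$, with stochastic transitions allowed, the worst-case regret is $\Theta(M\min\{1,\sqrt{d/\log M}\})$. For infinitely wide ReLU critics the regret is linear. Replacing the standard deviation by a $p$-th moment with $p>2$ restores polynomial rates in finite dimension.

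## 1 Introduction

An exploration bonus must draw the agent to unfamiliar states and then fade, so that the agent can exploit what it has learned. Regret analyses rest on the fading. Deep reinforcement learning (RL) implementations, on the other hand, prefer rewards of steady magnitude, and often divide the bonus by a running standard deviation (Burda et al., 2019).

The two practices meet in CAE, the Critic as an Explorer (Li, 2025). CAE applies the upper confidence bound (UCB) bonus of linear bandits to the last hidden layer of the value network, and scales it by its own running standard deviation. A regret bound of order $\widetilde O(\sqrt M)$ is reported, but the algorithm analyzed, Algorithm 3 of that paper, has no scaling step.

In this work we ask: **for which embeddings does the scaled bonus still fade, and how fast?** The standard argument cannot answer this. It bounds the average bonus by the root mean square of the bonuses, which is at least the quantity we are dividing by, so it returns nothing better than $O(M)$. Whether the agent learns depends on the slack in this one application of Cauchy–Schwarz. We measure that slack with a potential that restarts on every dyadic block of episodes.

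We make three contributions. First, we determine the regret of the scaled explorer up to constants for every embedding, and obtain a necessary and sufficient condition for sublinear regret. In dimension $d$, guaranteeing average regret $\varepsilon$ takes $\exp(\Theta(d/\varepsilon^2))$ episodes. Second, we show that with a wide ReLU critic the agent visits bad regions in a constant fraction of episodes, for every exploration coefficient and even when it knows the rewards. Third, we show that the second moment is the critical normalizer: lower moments give linear regret, and higher moments give polynomial rates.

## 2 Related Work

**Bonus normalization in deep RL.** Burda et al. (2019) divide intrinsic rewards by a running standard deviation of intrinsic returns. Yuan et al. (2024) compare normalizers experimentally, and Chen et al. (2022) observe that intrinsic rewards can keep distracting an agent from its task. We know of no regret analysis of this scaling.

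**UCB with large exploration coefficients.** The closest lower bound is due to Wang and Zhang (arXiv:2312.01386). They show that GP-UCB with a Matérn kernel misses the minimax rate under prescribed, polynomially growing coefficients. Their hard reward depends on the horizon, and their bound is sublinear. Here the coefficient is generated by the agent's own trajectory and grows faster than their assumptions allow. Our Theorem 3 borrows the bump functions used by them and by Scarlett et al. (2017).

**Elliptical potentials.** The classical analysis bounds the sum of $M$ bonuses by $O(\sqrt{M\gamma(M)})$ (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011). This is tight for arbitrary sequences (Li, Wang and Zhou, 2019). Lemma 3 replaces $\gamma$ by $d_{\rm eff}$ along UCB trajectories. It uses a trace-of-inverse potential of the kind studied by Carpentier et al. (2020), restarted and combined with the selection rule. Ben Yahmed et al. (2026) use a capped potential to obtain regret $d\sqrt{M\log M}$ for LinUCB, up to iterated logarithms, on smooth and strongly convex action sets. At twice the usual width, Theorem 4(b) gives this rate without curvature or iterated logarithms. The relation between $d_{\rm eff}$ and $\gamma$ is studied by Janz et al. (2026) and Ma and Scarlett (2026).

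**Table 1.** Worst-case regret of the scaled explorer. The last row assumes an exact planner.

| Embedding | Regret | Result |
|---|---|---|
| Any fixed finite-dimensional one, plus one action | $\Theta(M/\sqrt{\log M})$ | Corollary 1 |
| Gaussian kernel, plus one action | $\Theta(M/\sqrt{\log M})$ | Corollary 1 |
| Matérn kernel, plus one action | $\Theta(M)$ | Corollary 1 |
| Infinitely wide deep ReLU network | $\Theta(M)$ | Theorem 3 |
| Worst embedding of dimension $d$ | $\Theta(M\min\{1,\sqrt{d/\log M}\})$ | Corollary 1 |

## 3 Methodology

We write $\|x\|_A=\sqrt{x^{\mathsf T}Ax}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the horizon $H$, the ridge parameter $\lambda>0$ and the exploration coefficient $\alpha>0$.

### 3.1 Preliminary

Consider an undiscounted episodic Markov decision process with horizon $H$, a fixed initial distribution, and mean rewards in $[0,1]$. The state records the step index. A policy $\pi$ has expected return $J(\pi)$ and gap $\Delta(\pi)=\sup_{\pi'}J(\pi')-J(\pi)\le H$.

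A problem is *deterministic* if its initial state, its transitions and the executed policies are deterministic. Rewards may still be noisy. Bandits are the case $H=1$.

The critic supplies a fixed embedding $\phi(s,a)$ in a separable Hilbert space, with $\|\phi(s,a)\|=1$. Let $\mathcal X$ be the set of embeddings of reachable pairs, and let $x_{m,h}$ be the embedding visited at step $h$ of episode $m$. The Gram operator and the bonuses are

$$S_m=\sum_{j\le m}\sum_{h}x_{j,h}x_{j,h}^{\mathsf T},\qquad A_m=\lambda I+S_{m-1},\qquad \beta_m(x)=\|x\|_{A_m^{-1}},\qquad b_{m,h}=\beta_m(x_{m,h}).$$

Note that $\beta_m(x)\le\lambda^{-1/2}$ and that $\beta_m(x)$ is nonincreasing in $m$.

### 3.2 The Scaled Explorer

Let $\bar b_m$ be the mean of the first $mH$ bonuses. The scaling strategy of CAE maintains

$$\nu_m^2=\sum_{j\le m}\sum_h(b_{j,h}-\bar b_m)^2,\qquad \sigma_m=\nu_m/\sqrt{mH},\qquad \sigma_0=0.$$

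Put $\tau_m=\sigma_{m-1}/\alpha$. In episode $m$ the agent executes a policy $\pi_m$ planned for the shaped reward $r+\beta_m/\tau_m$. Equivalently, it aims to maximize

$$\tau_mJ(\pi)+W_m(\pi),\qquad W_m(\pi)=\mathbb E_\pi\sum_{h}\beta_m(\phi(s_h,a_h)).\tag{1}$$

This form also makes sense when $\tau_m=0$. We write $w_m=W_m(\pi_m)$. Since $\nu_m^2=\min_y\sum_{j\le m}\sum_h(b_{j,h}-y)^2$ is nondecreasing,

$$\tau_m\sqrt{m-1}\ \text{ is nondecreasing in }m.\tag{2}$$

This model isolates the scaling strategy. Unlike in the CAE implementation, the embedding is frozen, the statistics are refreshed between episodes, and planning uses the current bonus rather than stored ones.

## 4 Theoretical Analysis

**Definition 1 (Cumulative Regret).** $R_M=\sum_{m\le M}\Delta(\pi_m)$.

**Definition 2 (Complexity of the Embedding).** For $t>0$, let $T$ range over the operators $t\,\mathbb E_{x\sim\xi}[xx^{\mathsf T}]$, with $\xi$ a finitely supported distribution on $\mathcal X$. Set

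$$\gamma(t)=\sup_T\log\det(I+T/\lambda),\qquad d_{\rm eff}(t)=\sup_T\operatorname{tr}\big(T(\lambda I+T)^{-1}\big).$$

Denote the same two expressions at $T=S_m$ by $\Gamma_m$ and $D_m$. We call $\gamma$ *slowly varying* if $\gamma(2t)/\gamma(t)\to1$.

Both functions are nondecreasing. By concavity, $\gamma(t)/t$ and $d_{\rm eff}(t)/t$ are nonincreasing, so $\Gamma_m\le H\gamma(m)$ and $D_m\le Hd_{\rm eff}(m)$. Moreover, $t/(\lambda+t)\le d_{\rm eff}(t)\le\gamma(t)$ and $\gamma(t)\ge\log(1+t/\lambda)$.

We allow the planner to err by half of the bonus.

**Assumption 1.** There is an almost surely finite $m_0\ge2$ such that, for all $m\ge m_0$ and all $\pi$,

$$\tau_mJ(\pi)+\tfrac12W_m(\pi)\le\tau_mJ(\pi_m)+\tfrac32w_m.$$

An exact planner for (1) has $m_0=2$. Appendix C verifies the assumption for a ridge-regression critic with noisy rewards when $\gamma(t)=o(\sqrt t)$. In particular, it covers scaled LinUCB with fixed actions or i.i.d. contexts.

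### 4.1 The Regret of the Scaled Explorer

**Theorem 1.** *Let Assumption 1 hold.*

*(a) In a deterministic problem, for all $M\ge4m_0^2$,*

$$R_M\le CM\sqrt{d_{\rm eff}(M)/\gamma(M)}.$$

*(b) In any problem with a $d$-dimensional embedding, fix $M$ and $\delta\in(0,1)$. With probability at least $1-\delta$, if $M\ge4m_0^2$ then*

$$R_M\le CM\sqrt{\frac{d+\log(e/\delta)}{\log M}}.$$

For the converse, take any nonempty set $\mathcal X$ of unit vectors and a unit vector $e$ orthogonal to it. Let $\mathsf B(\mathcal X,\Delta)$ be the deterministic bandit problem with actions $\mathcal X\cup\{e\}$ and mean reward $x\mapsto\Delta e^{\mathsf T}x$, where $0<\Delta\le1$. In the next two statements, $\gamma$ and $d_{\rm eff}$ are those of $\mathcal X$. Put $L=1+H/\lambda$.

**Theorem 2.** *Let Assumption 1 hold in $\mathsf B(\mathcal X,\Delta)$, and let $M\ge\max\{600\lambda,2m_0\}$. Then*

$$\Delta\le\frac{\alpha}{16}\sqrt{\frac{d_{\rm eff}(M)}{L\gamma(M)}}\quad\Longrightarrow\quad R_M\ge\frac{\Delta M}{600}.$$

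*If $\mathcal X$ is a single vector, then for every fixed $\Delta$ we also have $R_M\ge c\Delta M/\log M$ for all large $M$.*

Thus a $\widetilde O(\sqrt M)$ bound fails under scaling already for two one-hot arms.

**Corollary 1.** *Fix $\mathcal X$, and consider the deterministic problems of horizon at most $H$ with embedding set $\mathcal X$ or $\mathcal X\cup\{e\}$, under Assumption 1.*

*(a) For $M\ge\max\{600\lambda,4m_0^2\}$, the worst-case regret is $\Theta\big(M\sqrt{d_{\rm eff}(M)/\gamma(M)}\big)$.*

*(b) $R_M=o(M)$ in every such problem if and only if $\gamma$ is slowly varying.*

*Now consider instead all problems of horizon at most $H$, stochastic or not, with embedding dimension $d\ge3$.*

*(c) For $M\ge\max\{600\lambda,16\}$, the worst-case expected regret of the exact planner is $\Theta(M\min\{1,\sqrt{d/\log M}\})$.*

On a cube, $d_{\rm eff}(t)/\gamma(t)\asymp1/\log t$ for the Gaussian kernel and $d_{\rm eff}(t)/\gamma(t)\asymp1$ for Matérn kernels (Janz et al., 2026, Table 1). Their estimates depend only on the ratio of sample size to ridge parameter, so they extend to the fractional designs of Definition 2. This gives the two kernel rows of Table 1.

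### 4.2 Wide ReLU Critics

For ReLU critics, no extra action or special reward is needed. As in the analysis of CAE, represent state-action pairs by points $z$ of a unit sphere $\mathbb S^q$.

Let $k$ be a dot-product kernel with $k(z,z)=1$ whose eigenvalues on spherical harmonics of degree $j\ge0$ satisfy

$$\mu_j\asymp(1+j)^{-2\omega},\qquad2\omega>q.\tag{3}$$

The last hidden layer of an infinitely wide, Gaussian-initialized, bias-free ReLU network with at least two hidden layers has such a kernel, with $2\omega=q+3$ (Bietti and Bach, 2021, Corollary 2). Their result concerns large $j$. Positivity for small $j$ follows from it because the kernel has nonnegative Taylor coefficients.

**Assumption 2.** There is a geodesic ball $U=B(z_0,2r_0)$, with $0<r_0\le1/2$, on which $V^*(s)-Q^*(s,a)\ge\Delta_0>0$. Some policy $\pi^\circ$ has an expected occupancy measure that dominates a positive multiple of the uniform distribution on $B(z_0,r_0)$.

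Every bandit on the sphere with a continuous, nonconstant reward satisfies this assumption.

**Theorem 3.** *Let (3) and Assumptions 1 and 2 hold. There are $c>0$ and $M_1$, depending on $k$, the environment, $\alpha$ and $\lambda$, with the following property. Let $M\ge M_1$ and suppose that*

$$\sup_{z,z'}|\phi(z)^{\mathsf T}\phi(z')-k(z,z')|\le\frac{\lambda}{2M^2H^2}.\tag{4}$$

*Then, with probability at least $1-2M^{-2}$, if $M\ge2m_0$ then $R_M\ge cM$. If the kernel of $\phi$ is exactly $k$, then $\liminf R_M/M>0$ almost surely.*

For given $M$, the normalized embedding of a sufficiently wide network satisfies (4) with high probability, by the uniform law of large numbers applied layer by layer. The theorem also does not need an accurate critic. Its proof applies unchanged if the planner maximizes (1) with the reward replaced by any estimate with values in $[0,1]$.

### 4.3 Other Scaling Strategies

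For $p>0$, the *$p$-scaled explorer* replaces $\sigma_m$ by $\big(\frac1{mH}\sum_{j\le m}\sum_hb_{j,h}^p\big)^{1/p}$. Like the original, it is unchanged when all bonuses are multiplied by a constant. Constants may now depend on $p$.

**Theorem 4.** *Fix $M$ and $\delta$, and put $\bar\ell=d_{\rm eff}(M)+\log(e/\delta)$.*

*(a) Let the $p$-scaled explorer satisfy Assumption 1. For $p>2$, with probability at least $1-\delta$, if $M\ge4m_0^2$ then $R_M\le CM^{1/2+1/p}\,\bar\ell^{1/2}$. On two one-hot arms, its worst-case regret is $\Theta(M^{1/2+1/p})$ for $p>2$ and $\Theta(M)$ for $p<2$.*

*(b) Run the ridge critic of Appendix C with $1/\tau_m=2\rho_m$, where $\rho_m$ is the usual confidence width (11). With probability at least $1-2\delta$, $R_M\le C\rho_M(M\bar\ell)^{1/2}$.*

Part (b) needs only $\|\phi\|\le1$. For fixed $\delta$, LinUCB at twice its usual width therefore has regret $O(d\sqrt{M\log M})$ on every fixed action set in the unit ball, and with i.i.d. contexts. The classical bound is $O(d\sqrt M\log M)$.

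## 5 Conclusion

A bonus divided by its running standard deviation fades only because the large early bonuses remain in the denominator. This suffices for sublinear regret precisely when doubling the data adds a vanishing fraction of the information already available. Finite-dimensional embeddings meet the condition, at a sample cost that can be exponential in their dimension. Infinitely wide ReLU critics do not. Normalizing by a moment above the second keeps the scale invariance and removes the exponential cost.

## Appendix A. Proofs of the Theorems

The lemmas used here are proved in Appendix B. Assumption 1 can be rewritten as

$$W_m(\pi)+2\tau_m\Delta(\pi_m)\le3w_m+2\tau_m\Delta(\pi).$$

Letting $\Delta(\pi)\to0$, or dropping a nonnegative term, we obtain for $m\ge m_0$

$$2\tau_m\Delta(\pi_m)\le3w_m,\tag{5}$$

$$W_m(\pi)\le3w_m+2\tau_m\Delta(\pi)\quad\text{for all }\pi.\tag{6}$$

### A.1 Proof of Theorem 1

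Let $\ell=D_M+\log(e/\delta)$ in case (b), and $\ell=D_M+1$ in case (a). Define

$$Q=\max\Big\{\sum_{m\le M}w_m,\ \sum_{m\le M}\sum_hb_{m,h}\Big\},\qquad g=\min_{\sqrt M\le m\le M}\frac{M\Gamma_m}{m}.$$

Since $m_0\le\sqrt M/2$, Lemma 3 gives $Q\le C\sqrt{M\ell}$. This holds surely in case (a), and outside an event of probability $\delta$ in case (b).

We first bound the standard deviation from below. Let $m_1=\max\{\sqrt M,\ Q\sqrt{2M/(Hg)}\}$. For $m_1\le m\le M$, Lemma 1(a) gives

$$\nu_m^2\ge\Gamma_m-\frac{Q^2}{mH}\ge\frac{mg}{M}-\frac{mg}{2M}=\frac{mg}{2M}.$$

Hence $\tau_{m+1}\ge\alpha^{-1}\sqrt{g/(2MH)}$. Bound the gaps of the first $\lceil m_1\rceil$ episodes by $H$, and the others by (5):

$$R_M\le H(\sqrt M+1)+\Big(1+\frac{3\alpha}2\Big)Q\sqrt{\frac{2MH}{g}}\le CM\sqrt{\ell/g}.\tag{7}$$

The last step uses $\ell\ge1$ and $g\le\Gamma_M\le MH/\lambda$. It remains to bound $g$ from below.

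*Case (a).* Each $x\in\mathcal X$ is visited with certainty by some policy. For $m\ge\sqrt M\ge2m_0$, Lemma 4 therefore gives $\sup_{x\in\mathcal X}\beta_{m+1}(x)^2\le C\Gamma_m/m$. For any $T$ in Definition 2 with $t=m$,

$$\log\det(I+T/\lambda)\le\log\det\big((A_{m+1}+T)/\lambda\big)\le\Gamma_m+\operatorname{tr}(A_{m+1}^{-1}T)\le C\Gamma_m.$$

So $\Gamma_m\ge c\gamma(m)\ge c\,m\gamma(M)/M$, and $g\ge c\gamma(M)$. Since $\ell\le Cd_{\rm eff}(M)$, (7) gives the claim.

*Case (b).* We have $\Gamma_m\ge\log(1+\operatorname{tr}S_m/\lambda)=\log(1+mH/\lambda)$. By concavity, $g\ge\log(1+MH/\lambda)\ge c\log M$. Since $D_M\le d$, (7) gives the claim. ∎

### A.2 Proof of Theorem 2

Let $N$ count the pulls in $\mathcal X$ during the first $M$ rounds, so that $R_M=\Delta N$. Suppose that $N\le n$ for some $0<n\le M/4$.

The last pull of $e$ occurs at a round $m\ge3M/4\ge m_0$. Since $M\ge4$, it follows at least $M/2$ earlier pulls of $e$. Thus $w_m^2\le2/M$, and (6) gives

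$$\sup_{x\in\mathcal X}\beta_m(x)\le3\sqrt{2/M}+2\tau_m\Delta.\tag{8}$$

By orthogonality, $\Gamma_M\le\gamma(M)+\log(1+M/\lambda)\le2\gamma(M)$. Lemma 1(a) then gives $\tau_m^2\le4L\gamma(M)/(\alpha^2M)$.

Pulls of $e$ do not affect the bonuses on $\mathcal X$. By Lemma 5, the square of the left side of (8) is at least $d_{\rm eff}(n)/(4n)$. Therefore

$$\frac{Md_{\rm eff}(n)}n\le144+\frac{128L\Delta^2\gamma(M)}{\alpha^2}.\tag{9}$$

The left side is at least $d_{\rm eff}(M)$, and also at least $M/(\lambda+n)$. Under the hypothesis on $\Delta$, the last term of (9) is at most $d_{\rm eff}(M)/2$. The left side is then at most $288$, so $M\le288(\lambda+n)$. This is false for $n=M/600\ge\lambda$. Hence $N>M/600$.

If $\mathcal X$ is a single vector, then $\gamma(M)=\log(1+M/\lambda)$. Either $N+1>M/4$, or (9) with $n=N+1$ gives $M/(\lambda+N+1)\le C\log M$. This proves the second claim. ∎

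### A.3 Proof of Corollary 1

(a) Adding $e$ increases $d_{\rm eff}$ by at most $1$ and does not decrease $\gamma$. So Theorem 1(a) gives the upper bound. Theorem 2, with the largest admissible $\Delta\le1$, gives the lower bound.

(b) By Lemma 6, $\gamma$ is slowly varying if and only if $d_{\rm eff}/\gamma\to0$. If the ratio tends to zero, apply the upper bound. Otherwise it exceeds a positive constant for infinitely many integers $M$. One fixed $\Delta>0$ then satisfies the hypothesis of Theorem 2 for all of them.

(c) Integrating the tail bound of Theorem 1(b) gives the upper bound. For the lower bound, put $r=\min\{d-2,\lfloor M/\lambda\rfloor\}$ and $\epsilon^2=\lambda r/M$. With $e_0,\dots,e_r$ orthonormal, take

$$\mathcal X=\{\sqrt{1-\epsilon^2}\,e_0+\epsilon e_i:\ 1\le i\le r\}.$$

For the uniform design with $t=M$, the compression of $T$ to $\operatorname{span}(e_1,\dots,e_r)$ is $\lambda I$. So $T$ has $r$ eigenvalues at least $\lambda$, and $d_{\rm eff}(M)\ge r/2$. Hadamard's inequality, applied to an arbitrary design, gives $\gamma(M)\le\log(1+M/\lambda)+r$. Thus $d_{\rm eff}(M)/\gamma(M)\ge c\min\{1,d/\log M\}$, and Theorem 2 applies. ∎

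### A.4 Proof of Theorem 3

Here constants may also depend on $k$ and the environment. Put $n=MH$ and $\kappa=q/(2\omega)\in(0,1)$. Let $z_1,\dots,z_n$ be the visited points, and let $N$ of them lie in $U$. Let $\Gamma^k$ and $\beta^k$ be the information gain and the bonus of these points under the kernel $k$.

**Step 1: comparison with $k$.** By (4), the two $n\times n$ kernel matrices differ by at most $\lambda/(2n)$ in operator norm. Hence $\Gamma_M\le\Gamma^k+1/2$.

For either kernel, $\lambda$ times the squared bonus at $z$ equals

$$\min_{v\in\mathbb R^n}\Big\|\phi(z)-\sum_iv_i\phi(z_i)\Big\|^2+\lambda\|v\|^2,$$

with the corresponding embedding. Changing the kernel changes this objective by at most $\lambda(1+\|v\|_1)^2/(2n^2)\le\lambda/n^2+\lambda\|v\|^2$. Therefore $\beta^k(z)\le\sqrt2\,\beta_{M+1}(\phi(z))+1/n$.

**Step 2: the bonus is small on average.** Degree $j$ has $N_j\le C(1+j)^{q-1}$ orthonormal harmonics $Y_{j,i}$, and $\sum_iY_{j,i}(z)^2=N_j$. Use the embedding $(\sqrt{\mu_j}\,Y_{j,i}(z))_{j,i}$ of $k$. Let $S$ be the sum of its outer products over $z_1,\dots,z_n$, and let $B=\operatorname{diag}(\lambda+n\mu_j)$. Then

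$$\Gamma^k\le\log\det(B/\lambda)+\operatorname{tr}(B^{-1}S)\le2\sum_jN_j\log(1+n\mu_j/\lambda)\le Cn^\kappa.$$

Write $\mathbb E_z$ for the uniform average over $B(z_0,r_0)$. Combine Step 1, Assumption 2, and Lemma 4 for $\pi^\circ$ with $\delta=M^{-2}$. Outside an event of probability $M^{-2}$,

$$\mathbb E_z\,\beta^k(z)\le CM^{-(1-\kappa)/2}.\tag{10}$$

**Step 3: a small bonus requires many visits.** By (3), the reproducing kernel norm $\|\cdot\|_k$ is equivalent to the Sobolev norm of order $\omega$. For $r\le r_0$, take a smooth bump $f$ supported in $B(z,r)$ with $0\le f\le f(z)=1$ and $\|f\|_k^2\le Cr^{q-2\omega}$. Rescaling a fixed bump gives this bound at integer orders, and interpolation gives it at order $\omega$.

Let $n_r(z)$ count the visited points in $B(z,r)$. By Cauchy–Schwarz,

$$\beta^k(z)\ge\frac{f(z)}{\big(\lambda\|f\|_k^2+\sum_if(z_i)^2\big)^{1/2}}\ge\big(Cr^{q-2\omega}+n_r(z)\big)^{-1/2}.$$

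For $z\in B(z_0,r_0)$, only points of $U$ are counted, so $\mathbb E_zn_r(z)\le CNr^q$. Choose $r=r_0(N+1)^{-1/(2\omega)}$. Jensen's inequality gives

$$\mathbb E_z\beta^k(z)\ge c(N+1)^{-(1-\kappa)/2}.$$

Together with (10), this yields $N+1\ge cM$.

**Step 4: regret.** We have $\Delta(\pi)=\mathbb E_\pi\sum_h\big(V^*(s_h)-Q^*(s_h,a_h)\big)$. So $\Delta(\pi_m)$ is at least $\Delta_0$ times the conditional mean number of visits to $U$ in episode $m$. By Lemma 2, outside a further event of probability $M^{-2}$,

$$R_M\ge\tfrac12\Delta_0(N-2H\log M).$$

This is at least $cM$ for large $M$. The almost sure statement follows from Borel–Cantelli. ∎

### A.5 Proof of Theorem 4

(a) For $p>2$, the sequence $\tau_{m+1}m^{1/p}$ is nondecreasing, so (2) holds. The bonuses of the first episode all equal $\lambda^{-1/2}$, so $\tau_{m+1}\ge cm^{-1/p}$. By (5),

$$R_M\le Hm_0+CM^{1/p}\sum_{m\le M}w_m,$$

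and Lemma 3 gives the upper bound.

For the lower bounds, use $\mathsf B(\mathcal X,\Delta)$ with $\mathcal X$ a single vector. For $p\ne2$,

$$\sum_{m\le M}b_{m,1}^p\le2\sum_{i=0}^{M-1}(\lambda+i)^{-p/2}\le CM^{\max\{0,1-p/2\}}.$$

Put $\chi=\min\{1/2,1/p\}$. Then $\tau_m\le CM^{-\chi}$ for $3M/4\le m\le M$. Take $\Delta=M^{\chi-1/2}$. Either $N>M/4$, or (8) gives $(\lambda+N)^{-1/2}\le CM^{-1/2}$. In both cases $N\ge cM$ for large $M$, so $R_M\ge cM^{1/2+\chi}$.

(b) On the confidence event of Appendix C, the inequality of Assumption 1 holds with $m_0=2$. Condition (2) holds because $\gamma(t)/t$ is nonincreasing. By (5), $R_M\le H+3\rho_M\sum_{m\le M}w_m$. Apply Lemma 3. ∎

## Appendix B. Lemmas

**Lemma 1 (Potentials).**

*(a) $\Gamma_m\le\sum_{j\le m}\sum_hb_{j,h}^2\le L\Gamma_m$. For the scaled explorer, it follows that $\tau_{m+1}^2\le L\Gamma_m/(\alpha^2mH)$.*

*(b) For every $u\le M$, with the convention $0/0=0$,*

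$$\sum_{m=u}^M\sum_h\frac{b_{m,h}^4}{\beta_u(x_{m,h})^2}\le LD_M.$$

*Proof.* (a) This is the usual elliptical potential argument. The operator $P=A_m^{-1/2}(A_{m+1}-A_m)A_m^{-1/2}$ has trace $\sum_hb_{m,h}^2\le H/\lambda$, and $\Gamma_m-\Gamma_{m-1}=\log\det(I+P)$. Use $y/L\le\log(1+y)\le y$ on $[0,H/\lambda]$.

(b) Put $B_m=A_u^{-1/2}A_mA_u^{-1/2}$. For a given $m$, put $y_h=A_u^{-1/2}x_{m,h}$ and $Y=\sum_hy_hy_h^{\mathsf T}$. Then

$$b_{m,h}^2=y_h^{\mathsf T}B_m^{-1}y_h\le\beta_u(x_{m,h})\,\|B_m^{-1}y_h\|.$$

So episode $m$ contributes at most $\operatorname{tr}(B_m^{-1}YB_m^{-1})$. The operator $P'=B_m^{-1/2}YB_m^{-1/2}$ has trace at most $H/\lambda$, and therefore

$$B_m^{-1}-B_{m+1}^{-1}=B_m^{-1/2}P'(I+P')^{-1}B_m^{-1/2}\succeq B_m^{-1}YB_m^{-1}/L.$$

Summing over $m$ bounds the total by

$$L\operatorname{tr}(I-B_{M+1}^{-1})=L\operatorname{tr}\big(A_{M+1}^{-1}(A_{M+1}-A_u)\big)\le LD_M.\qquad∎$$

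**Lemma 2 (Standard concentration).** *Let $y_1,\dots,y_n\in[0,B]$ be adapted, with conditional means $\bar y_i$. Each of the following holds with probability at least $1-\delta$:*

$$\sum\bar y_i\le2\sum y_i+2B\log(1/\delta),\qquad\sum y_i\le2\sum\bar y_i+B\log(1/\delta).$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum(\bar y_i/2-y_i)/B$ and $\exp\sum(y_i-2\bar y_i)/B$ are supermartingales. Apply Markov's inequality. ∎

**Lemma 3 (Sum of bonuses).** *Let $(\tau_m)$ be any nonnegative sequence satisfying (2) and Assumption 1. Fix $M$ and put $\ell=D_M+\log(e/\delta)$. With probability at least $1-\delta$, both $\sum_{m\le M}w_m$ and $\sum_{m\le M}\sum_hb_{m,h}$ are at most $C(m_0+\sqrt{M\ell})$. In a deterministic problem this holds surely, with $\ell=D_M+1$.*

*Proof.* Split the episodes $2,\dots,M$ into blocks $I_i=(2^{i-1},2^i]\cap[1,M]$, for $1\le i\le K=\lceil\log_2M\rceil$. Put $F_i=\sum_{m\in I_i}w_m$. Let $i_0$ be the least $i\ge1$ with $2^{i-1}+1\ge m_0$. Then $2^{i_0}\le4m_0$, so the episodes up to $2^{i_0}$ contribute at most $Cm_0$.

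For $m\in I_i$, let $u=2^{i-1}+1$ be the first episode of the block, and define

$$\zeta_m=\sum_h\frac{b_{m,h}^4}{\beta_u(x_{m,h})^2}\in[0,H/\lambda].$$

Let $\bar\zeta_m$ be its conditional mean given the past and $\pi_m$.

*Comparison with the previous block.* Let $i>i_0$, $m\in I_i$ and $j\in I_{i-1}$. By (2), $\tau_j\le2\tau_m$. Inequality (6) at episode $j$ holds for all policies simultaneously, so it applies to the later policy $\pi_m$. Together with (5), it gives

$$W_u(\pi_m)\le W_j(\pi_m)\le3w_j+4\tau_m\Delta(\pi_m)\le3w_j+6w_m.$$

Let $\underline w=\min_{j\in I_{i-1}}w_j$. Hölder's inequality with exponents $4,4,2$ gives

$$w_m^2\le(H\bar\zeta_m)^{1/2}\,W_u(\pi_m)\le(H\bar\zeta_m)^{1/2}(3\underline w+6w_m).$$

If $w_m>\underline w/4$, the last factor is at most $18w_m$. So in all cases

$$w_m\le\underline w/4+18(H\bar\zeta_m)^{1/2}.$$

Put $Z_i=\sum_{m\in I_i}\bar\zeta_m$. Since $|I_i|\le2|I_{i-1}|$, summing over the block gives

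$$F_i\le F_{i-1}/2+18(H2^{i-1}Z_i)^{1/2}.$$

Summing over $i>i_0$, we obtain

$$\sum_{m\le M}w_m\le Cm_0+36\sum_{i\le K}(H2^{i-1}Z_i)^{1/2}.$$

*Bounding $Z_i$.* In a deterministic problem, $\bar\zeta_m=\zeta_m$, so $Z_i\le LD_M$ by Lemma 1(b). Also $w_m=\sum_hb_{m,h}$, and the claim follows.

In general, apply Lemma 2 to block $i$ with failure probability $\delta2^{-(K-i+2)}$. With probability at least $1-\delta/2$, we have $Z_i\le C(\ell+K-i)$ for all $i$. Since $2^{K-1}<M$, the last sum is then at most $C\sqrt{M\ell}$.

Finally, by Lemma 2 and $b_{m,h}\le\lambda^{-1/2}$, with probability at least $1-\delta/2$,

$$\sum_{m\le M}\sum_hb_{m,h}\le2\sum_{m\le M}w_m+C\min\{M,\log(2/\delta)\}.$$

The minimum is at most $\sqrt{M\ell}$. ∎

**Lemma 4 (Scaling forces coverage).** *Consider the scaled explorer and fix $M$. With probability at least $1-\delta$, if $M\ge2m_0$ then*

$$\sup_\pi W_{M+1}(\pi)\le C\sqrt{(\Gamma_M+\log(1/\delta))/M}.$$

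*In a deterministic problem this holds surely, without the logarithm.*

*Proof.* For $M/2<j\le M$, (6) gives

$$W_{M+1}(\pi)\le W_j(\pi)\le3w_j+2H\tau_j.$$

This is the only use of Assumption 1. The same inequality holds for an exact maximizer of (1) under any reward estimate in $[0,1]$.

By Lemma 1(a), $\tau_j\le C\sqrt{\Gamma_M/M}$. Also, $w_j^2$ is at most $H$ times the conditional mean of $\sum_hb_{j,h}^2$. Lemmas 1(a) and 2 then give $\sum_{j\le M}w_j^2\le C(\Gamma_M+\log(1/\delta))$, with no logarithm in the deterministic case. Choose the $j\in(M/2,M]$ with the smallest $w_j$. ∎

**Lemma 5 (Some bonus stays large).** *Let $S=\sum_{i\le N}x_ix_i^{\mathsf T}$ with $x_i\in\mathcal X$ and $N\le n$, and let $A=\lambda I+S$. Then*

$$v:=\sup_{x\in\mathcal X}\|x\|_{A^{-1}}^2\ge\frac{d_{\rm eff}(n)}{4n}.$$

*Proof.* We have $\operatorname{tr}(SA^{-1})\le nv$, so $S$ has at most $2nv$ eigenvalues above $\lambda$. Let $\Pi$ project onto the orthogonal complement of their eigenvectors. Then $A^{-1}\succeq\Pi/(2\lambda)$.

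Take $T$ as in Definition 2 with $t=n$, and put $E=T(\lambda I+T)^{-1}$. Since $E\preceq T/\lambda$ and $E\preceq I$,

$$nv\ge\operatorname{tr}(A^{-1}T)\ge\tfrac12\operatorname{tr}(\Pi E)\ge\tfrac12(\operatorname{tr}E-2nv).$$

Take the supremum over $T$. ∎

**Lemma 6 (A Karamata-type criterion).** *$\gamma$ is slowly varying if and only if $d_{\rm eff}(t)/\gamma(t)\to0$.*

*Proof.* For $y\ge0$ and $K\ge1$,

$$\log(1+2y)\le\log(1+y)+\frac y{1+y},\qquad\frac{y}{1+y}\log(1+K)\le\log(1+Ky).$$

Summing over eigenvalues gives $\gamma(2t)\le\gamma(t)+d_{\rm eff}(t)$ and $d_{\rm eff}(t)\le\gamma(Kt)/\log(1+K)$. The first inequality proves sufficiency. If $\gamma$ is slowly varying, the second gives $\limsup d_{\rm eff}/\gamma\le1/\log(1+K)$ for every power of two $K$. ∎

## Appendix C. Discussion of Assumption 1

Suppose that rewards are observed as $\theta^{\mathsf T}\phi(s,a)$ plus conditionally centered $1$-sub-Gaussian noise, with $\|\theta\|\le1$. Let $\hat\theta_m$ be the ridge estimate from the first $m-1$ episodes. The *ridge critic* maximizes (1) with the reward $\hat\theta_m^{\mathsf T}\phi$. For $H=1$ this is the UCB rule applied at the observed context. For $H>1$ it requires planning under the true transitions.

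We use the self-normalized bound of Abbasi-Yadkori et al. (2011), in the Hilbert space form given by Whitehouse et al. (2023). With probability at least $1-\delta$, for all $m$,

$$\|\hat\theta_m-\theta\|_{A_m}\le\rho_m:=\sqrt\lambda+\sqrt{\gamma((m-1)H)+2\log(1/\delta)}.\tag{11}$$

In dimension $d$, one may replace $\gamma(t)$ by $d\log(1+t/\lambda)$ in the definition of $\rho_m$, both here and in Theorem 4(b).

On this event, the estimated return of each policy $\pi$ is within $\rho_mW_m(\pi)$ of $J(\pi)$. So the inequality of Assumption 1 holds whenever $\tau_m\rho_m\le1/2$.

For the scaled explorer, Lemma 1(a) gives $\tau_m\le C\sqrt{\gamma(m)/m}$. Hence $\tau_m\rho_m\to0$ if $\gamma(t)=o(\sqrt t)$, which covers every slowly varying $\gamma$. As $\delta$ is arbitrary, $m_0$ is almost surely finite. For the $p$-scaled explorer with $p>2$, we have $\tau_m\le C(\gamma(m)/m)^{1/p}$, so the same conclusion holds in finite dimension.

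## Appendix D. Limitations

The results concern the UCB bonus with a frozen embedding. They do not cover trained embeddings, bonuses stored in a replay buffer, or the Thompson sampling variant of CAE. For $H>1$, we have not verified Assumption 1 for an agent that must also learn the transitions; the lower bounds already hold at $H=1$. Necessity in Corollary 1(b) uses the added action $e$, and we do not claim it for every action set without that addition. Finally, we report no experiments, and our bounds do not contradict the benefits of scaling observed over a fixed training budget.
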